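# Exploration by Inverse Gap Weighting in Adversarial Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattimore and Szepesvári gave an efficient algorithm with regret at most $2mk^{3/2}\sqrt{3n\log k}$ over $n$ rounds of any non-degenerate locally observable partial monitoring game with $k$ actions and at most $m$ signals per action. We give a short, self-contained proof of this theorem, with the smaller bound $4mk\sqrt{n\log k}$. The first-order condition of one log-barrier minimisation replaces the minimax theorem, the water transfer operator and the forced exploration. The bound holds for the original algorithm and also for a simpler one.

## 1 Introduction

In partial monitoring a learner tries to minimise losses that it does not observe. Write $[k]=\{1,\dots,k\}$. A game consists of a known loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a known signal matrix $\Phi\in\Sigma^{k\times d}$ with at most $m$ distinct symbols in each row. An adversary fixes outcomes $x_1,\dots,x_n\in[d]$ in advance. In round $t$ the learner plays $A_t\in[k]$ and is shown $\sigma_t=\Phi_{A_tx_t}$. Its regret is
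$$
\mathfrak R_n=\max_{a\in[k]}\sum_{t=1}^n(\mathcal L_{A_tx_t}-\mathcal L_{ax_t}).
$$
The main theorem of Lattimore and Szepesvári [2019c] is that on non-degenerate locally observable games an efficient algorithm, exploration by optimisation, satisfies
$$
\mathbb E[\mathfrak R_n]\le 2mk^{3/2}\sqrt{3n\log k}. \tag{1}
$$
Our contribution is a simpler proof. Under the same hypotheses it gives
$$
\mathbb E[\mathfrak R_n]\le 4mk\sqrt{n\log k}. \tag{2}
$$
This implies (1), since $4\le 2\sqrt{3k}$ for $k\ge2$ and the regret is zero for $k=1$. Sections 2 and 3 prove (2) for a new algorithm. Section 4 deduces it for the original one.

**Related work.** Partial monitoring was introduced by Rustichini [1999]. The possible growth rates of the regret in finite games were classified in a series of papers, including Foster and Rakhlin [2012], Bartók et al. [2014] and Lattimore and Szepesvári [2019a]. For non-degenerate locally observable games, the first bound depending only on the size of the game is the non-constructive one of Lattimore and Szepesvári [2019b], who introduced the water transfer operator.

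The proof of (1) combines that operator with Sion's minimax theorem. The same route is taken by Lattimore and Szepesvári [2020, Chapter 37] and Tsuchiya et al. [2024]. Di Gennaro et al. [2025] treat linear games with a different transfer of probability and keep the minimax step. Minimax duality also underlies the general bounds for exploration by optimisation in terms of the information ratio [Lattimore and György, 2021] and the decision-estimation coefficient [Foster et al., 2022].

Inverse gap weighting is due to Abe and Long [1999] and was revived by Foster and Rakhlin [2020]. Its connection with the log barrier is known [Foster et al., 2020]. The closest use of it is by Balagopalan et al. [2026], who show that it is an effective exploration rule for *stochastic* contextual locally observable games. They compute the gaps from an estimate of the true outcome distribution and bound the decision-estimation coefficient. Against an adversary there is no such distribution to estimate. What we add is a choice of gaps that works for all outcomes at once, so that no duality theorem is needed.

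**Approach.** Exponential weights proposes a distribution $q$. The learner needs a sampling distribution $p$ that loses little more than $q$ under every outcome and that admits bounded loss estimates of small variance. The original proof obtains $p$ in three steps. It uses Sion's theorem to fix an outcome distribution $\nu$, transfers the mass of $q$ along a tree adapted to $\nu$, and mixes in the uniform distribution.

We instead minimise $\langle q,u\rangle-\gamma\sum_a\log u_a$ over vectors $u=\mathcal L\nu+\lambda\mathbf 1$ and play $p_a=\gamma/u_a$. Actions with smaller loss under $\nu$ are then automatically more likely, which is what the estimator needs. The other properties of $p$ follow from the first-order condition (Lemma 5).

Exponential weights and the estimator that sums along paths are retained from Lattimore and Szepesvári [2019c]. Lemmas 2–4 are versions of facts used there, and we prove them in full.

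## 2 Notation and concepts

Let $\mathcal P$ and $\mathcal D$ be the sets of probability vectors on $[k]$ and $[d]$. We write $e_i$ for a standard basis vector and $\mathbf 1$ for the vector of ones. For $\nu\in\mathcal D$, the vector $\mathcal L\nu\in[0,1]^k$ lists the expected losses of the actions.

**Neighbourhood graph.** The *cell* of action $a$ is the polytope
$$
C_a=\{\nu\in\mathcal D:(\mathcal L\nu)_a\le(\mathcal L\nu)_b\text{ for all }b\}.
$$
The action is *Pareto optimal* if $\dim C_a=d-1$, *dominated* if $C_a$ is empty, and *degenerate* otherwise. Let $\Pi$ be the set of Pareto optimal actions. Two of them are *neighbours* if $\dim(C_a\cap C_b)=d-2$. Distinct actions with equal rows in $\mathcal L$ are *duplicates*.

**Observability.** A game without degenerate actions is *non-degenerate*. Such a game is *locally observable* if for all neighbours $a,b$ there are functions $f,g:\Sigma\to\mathbb R$ with
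$$
\mathcal L_{ax}-\mathcal L_{bx}=f(\Phi_{ax})-g(\Phi_{bx})\qquad\text{for all }x\in[d]. \tag{3}
$$
Our hypotheses are those under which (1) was proved.

**Assumption 1.** The game is non-degenerate, is locally observable and has no duplicates.

A dominated action never minimises $\mathcal L\nu$, so deleting it changes neither the other cells nor the best action in hindsight. The bound (2) increases with $k$. Until Section 4 we therefore delete all dominated actions, so that $\Pi=[k]$.

**Estimation.** The first lemma is the improving step of the simplex method.

**Lemma 2.** *If $\nu\in\mathcal D\setminus C_a$, then $a$ has a neighbour $b$ with $(\mathcal L\nu)_b<(\mathcal L\nu)_a$.*

*Proof.* In the affine hull of $\mathcal D$, the cell $C_a$ is a full-dimensional polytope described by the inequalities $\mu_x\ge0$ and $(\mathcal L\mu)_a\le(\mathcal L\mu)_b$. Discard redundant inequalities one at a time. In an irredundant description of a full-dimensional polytope every inequality defines a facet [Schrijver, 1986, §8.4]. The point $\nu$ violates one of the remaining inequalities, which must be of the second kind. The corresponding facet is $C_a\cap C_b$, so $b$ is a neighbour of $a$. ∎

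**Lemma 3.** *The functions in (3) can be chosen with $|f|,|g|\le m-\frac12$.*

*Proof.* Mark the numbers $f(\Phi_{ax})$ and $g(\Phi_{bx})$, $x\in[d]$, on the real line. There are at most $2m$ marks. Suppose two consecutive marks are more than $1$ apart. By (3), $f(\Phi_{ax})$ and $g(\Phi_{bx})$ differ by at most $1$, so for each $x$ they lie on the same side of this gap. Translating all values to its right therefore shrinks the gap to length $1$ while preserving (3).

Once this has been done for every long gap, the marks lie in an interval of length at most $2m-1$. Subtract its midpoint from $f$ and $g$, and set each function to zero on the signals its action never produces. ∎

Together these lemmas say that the loss of $b$, relative to a common reference action, can be estimated using only actions that are at least as good as $b$ under $\nu$.

**Lemma 4.** *For every $\nu\in\mathcal D$ there are an action $r$ and a function $G:[k]\times\Sigma\to\mathbb R^k$ such that:*

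*(a) $\sum_a G(a,\Phi_{ax})_b=\mathcal L_{bx}-\mathcal L_{rx}$ for all $b$ and $x$;*

*(b) $|G(a,\sigma)_b|\le 2m-1$ for all $a$, $b$ and $\sigma$;*

*(c) $G(a,\cdot)_b=0$ whenever $(\mathcal L\nu)_a>(\mathcal L\nu)_b$.*

*Proof.* There are no duplicates, so an arbitrarily small perturbation of $\nu$ within $\mathcal D$ makes the entries of $\mathcal L\nu$ distinct. A small enough perturbation preserves the strict inequalities in (c). We may thus assume that the entries are distinct. Let $r$ index the smallest.

Given $b$, repeated use of Lemma 2 yields a path of neighbours $b=b_0,b_1,\dots,b_j=r$ along which $\mathcal L\nu$ strictly decreases. Let $f_i,g_i$ be the functions of Lemma 3 for the pair $(b_i,b_{i+1})$, and put $f_j=g_{-1}=0$. Define $G(b_i,\cdot)_b=f_i-g_{i-1}$ for $0\le i\le j$, and $G(a,\cdot)_b=0$ for $a$ off the path. Parts (b) and (c) hold by construction. Summing (3) along the path gives (a). ∎

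**Exponential weights.** We recall the standard analysis of the algorithm of Freund and Schapire [1997]. Given $\eta>0$ and vectors $\hat y_t\in\mathbb R^k$, define $Q_t\in\mathcal P$ by $Q_{ta}\propto\exp(-\eta\sum_{s<t}\hat y_{sa})$. Let $\Psi_q(z)=\sum_b q_b(e^{-z_b}+z_b-1)$. Since $\log w\le w-1$, every action $c$ satisfies
$$
\log\frac{Q_{t+1,c}}{Q_{tc}}=-\eta\hat y_{tc}-\log\sum_bQ_{tb}e^{-\eta\hat y_{tb}}\ \ge\ \eta\langle Q_t-e_c,\hat y_t\rangle-\Psi_{Q_t}(\eta\hat y_t).
$$
The left-hand sides sum to at most $\log k$, so
$$
\sum_{t=1}^n\langle Q_t-e_c,\hat y_t\rangle\le\frac{\log k}{\eta}+\frac1\eta\sum_{t=1}^n\Psi_{Q_t}(\eta\hat y_t). \tag{4}
$$
Moreover $\Psi_q(z)\le\sum_bq_bz_b^2$ when $\|z\|_\infty\le1$, because $e^{-w}\le1-w+w^2$ for $|w|\le1$.

## 3 Exploration by inverse gap weighting

**Optimisation problem.** Let
$$
\mathcal U=\{\mathcal L\nu+\lambda\mathbf 1:\nu\in\mathcal D,\ \lambda\in\mathbb R\}.
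$$
This set is closed and convex, and any two coordinates of one of its points differ by at most $1$. Given $q\in\mathcal P$ and $\gamma>0$, consider the convex problem
$$
\underset{u\in\mathcal U\cap(0,\infty)^k}{\text{minimise}}\qquad\langle q,u\rangle-\gamma\sum_{a=1}^k\log u_a. \tag{5}
$$

**Lemma 5.** *Problem (5) has a unique minimiser $u$. The vector with entries $p_a=\gamma/u_a$ belongs to $\mathcal P$, and for every outcome $x$ and action $a$,*
$$
(p-q)^\top\mathcal Le_x+\gamma\sum_{b=1}^k\frac{q_b}{p_b}\le\gamma k\qquad\text{and}\qquad\frac1{p_a}\le k+\frac1\gamma. \tag{6}
$$

*Proof.* With $s=\min_au_a$, the objective is at least $s-\gamma\log s-\gamma(k-1)\log(s+1)$. This tends to infinity as $s\to0$ or $s\to\infty$, so a minimiser $u$ exists. It is unique by strict convexity.

The gradient at $u$ is $q-p$. Since $\mathcal U$ is convex and $(0,\infty)^k$ is open,
$$
\langle q-p,\,v-u\rangle\ge0\qquad\text{for all }v\in\mathcal U.
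$$
Taking $v=u\pm\mathbf 1$ gives $\sum_ap_a=1$. Taking $v=\mathcal Le_x$ gives
$$
(p-q)^\top\mathcal Le_x+\langle q,u\rangle\le\langle p,u\rangle=\gamma k,
$$
which is the first inequality. The second follows from $u_a\le\langle p,u\rangle+1=\gamma k+1$. ∎

Writing $u=\mathcal L\nu+\lambda\mathbf 1$ shows that $p$ is the inverse gap weighting of the losses $\mathcal L\nu$. With $\nu$ in place of $e_x$, the first part of (6) is an equality, the familiar equalising property of that rule [Foster and Rakhlin, 2023]. Problem (5) selects a least favourable $\nu$, for which the inequality holds at every outcome.

> **Algorithm 1.** Input $\eta>0$ and set $\gamma=4\eta m^2k$. For $t=1,\dots,n$:
>
> 1. Let $Q_{ta}\propto\exp(-\eta\sum_{s<t}\hat y_{sa})$.
> 2. Let $u_t=\mathcal L\nu_t+\lambda_t\mathbf 1$ minimise (5) with $q=Q_t$, and put $P_{ta}=\gamma/u_{ta}$.
> 3. Let $G_t$ be the function of Lemma 4 for $\nu_t$.
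> 4. Play $A_t\sim P_t$, receive $\sigma_t$ and put $\hat y_t=G_t(A_t,\sigma_t)/P_{tA_t}$.

**Theorem 6.** *For $0<\eta\le1/(2mk)$, Algorithm 1 satisfies*
$$
\mathbb E[\mathfrak R_n]\le\frac{\log k}{\eta}+4\eta nm^2k^2.
$$
*For $k\ge2$ and every $n$, the choice $\eta=\frac1{2mk}\sqrt{\log(k)/n}$ gives (2).*

*Proof.* Fix a round and write $q,p,G$ for $Q_t,P_t,G_t$. By Lemma 4(b) and the second part of (6),
$$
\frac{\eta|G(a,\sigma)_b|}{p_a}\le(2m-1)\Big(\eta k+\frac1{4m^2k}\Big)\le\frac{2m-1}{2m}+\frac1{2m}=1,
$$
so the quadratic bound on $\Psi_q$ applies. By Lemma 4(c), $G(a,\cdot)_b$ vanishes unless $p_a\ge p_b$. Hence for every $x$,
$$
\frac1\eta\sum_ap_a\Psi_q\Big(\frac{\eta G(a,\Phi_{ax})}{p_a}\Big)\le\eta\sum_bq_b\sum_a\frac{G(a,\Phi_{ax})_b^2}{p_a}\le4\eta m^2k\sum_b\frac{q_b}{p_b}=\gamma\sum_b\frac{q_b}{p_b}.
$$
The first part of (6) now gives
$$
(p-q)^\top\mathcal Le_x+\frac1\eta\sum_ap_a\Psi_q\Big(\frac{\eta G(a,\Phi_{ax})}{p_a}\Big)\le\gamma k=4\eta m^2k^2. \tag{7}
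$$

Let $a^*$ be a best action in hindsight. By Lemma 4(a), the conditional mean of $\hat y_t$ given the past is $\mathcal Le_{x_t}$ plus a multiple of $\mathbf 1$. Since $\langle Q_t-e_{a^*},\mathbf 1\rangle=0$,
$$
\mathbb E[\mathfrak R_n]=\mathbb E\sum_{t=1}^n\Big[(P_t-Q_t)^\top\mathcal Le_{x_t}+\langle Q_t-e_{a^*},\hat y_t\rangle\Big]\le\frac{\log k}{\eta}+4\eta nm^2k^2,
$$
where we applied (4) and then (7) in each round.

The stated choice of $\eta$ is admissible when $n\ge\log k$, and substituting it gives (2). When $n<\log k$ we have $\mathfrak R_n\le n\le\sqrt{n\log k}$ for any algorithm. ∎

## 4 Exploration by optimisation

Inequality (7) also controls the algorithm of Lattimore and Szepesvári [2019c]. To match their statements we allow dominated actions again. For $p,q\in\mathcal P$ and $G:[k]\times\Sigma\to\mathbb R^k$, their objective is
$$
\Lambda_q(p,G)=\max_{x\in[d]}\bigg[\frac{(p-q)^\top\mathcal Le_x+\operatorname{bias}_q(G;x)}{\eta}+\frac1{\eta^2}\sum_ap_a\Psi_q\Big(\frac{\eta G(a,\Phi_{ax})}{p_a}\Big)\bigg],
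$$
where
$$
\operatorname{bias}_q(G;x)=\max_{c\in\Pi}\Big\langle q-e_c,\ \mathcal Le_x-\sum_aG(a,\Phi_{ax})\Big\rangle.
$$
We permit $p_a=0$ only if $G(a,\cdot)=0$, in which case the corresponding term is zero.

Their algorithm runs exponential weights on $\Pi$ and replaces steps 2 and 3 of Algorithm 1 by minimising $\Lambda_{Q_t}$ over $(p,G)$. Let $\operatorname{opt}_*(\eta)=\sup_{q\in\mathcal P}\inf_{p,G}\Lambda_q(p,G)$. Part (a) below is their reduction, repeated for completeness. Part (b) replaces their bound of $3m^2k^3$.

**Proposition 7.**

*(a) For every $\eta>0$, exploration by optimisation has $\mathbb E[\mathfrak R_n]\le\log(k)/\eta+\eta n\operatorname{opt}_*(\eta)$.*

*(b) If $\eta\le1/(2mk)$, then $\operatorname{opt}_*(\eta)\le4m^2k^2$.*

*Consequently, with the learning rate of Theorem 6, that algorithm satisfies (2).*

*Proof.* (a) Choose $a^*\in\Pi$. Given the past, $\hat y_t$ has mean $\sum_aG_t(a,\Phi_{ax_t})$. The definition of the bias therefore gives
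$$
\mathbb E[\mathfrak R_n]\le\mathbb E\sum_{t=1}^n\Big[(P_t-Q_t)^\top\mathcal Le_{x_t}+\operatorname{bias}_{Q_t}(G_t;x_t)+\langle Q_t-e_{a^*},\hat y_t\rangle\Big].
$$
By (4) applied on $\Pi$, this is at most $\log(k)/\eta+\eta\,\mathbb E\sum_t\Lambda_{Q_t}(P_t,G_t)$. No observability is used in this part.

(b) Fix $q$. If $\Pi=[k]$, the pair $(p,G)$ in (7) has zero bias by Lemma 4(a), so $\Lambda_q(p,G)\le4m^2k^2$.

In general, fix $c_0\in\Pi$ and obtain $q'$ from $q$ by moving all mass outside $\Pi$ to $c_0$. Construct $(p,G)$ for $q'$ in the game restricted to $\Pi$. For $a\notin\Pi$ set $p_a=0$ and $G(a,\cdot)=0$. For $b\notin\Pi$ let coordinate $b$ of $G$ be a copy of coordinate $c_0$. The two occurrences of $q^\top\mathcal Le_x$ in $\Lambda_q$ cancel, and elsewhere $q$ only weights the coordinates of $G$. Thus $\Lambda_q(p,G)=\Lambda_{q'}(p,G)\le4m^2|\Pi|^2$.

The last claim follows by tuning $\eta$ as in Theorem 6. ∎

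## 5 Discussion

The proof uses one optimality condition where the original uses a minimax theorem, a transfer of mass and a mixing step. The same change accounts for the saving of $\sqrt k$. Water transfer bounds each ratio $q_b/p_b$ by $O(k)$, whereas (6) bounds their sum by $k$, after offsetting the difference in loss between $p$ and $q$. We do not know whether linear dependence on $k$ is optimal.

**Computation.** Problem (5) is a convex program in the $d+1$ variables $(\nu,\lambda)$ and does not involve $\Phi$. The neighbourhood graph and the functions of Lemma 3 are computed once, by linear programming. The perturbation in Lemma 4 need not be carried out. Its proof shows that some action is reachable from all others along edges on which $\mathcal L\nu$ does not increase. Any such simple paths will do, and graph search finds them.

Like Lattimore and Szepesvári [2019c], we have assumed exact optimisation. Suppose instead that $u\in\mathcal U\cap(0,\infty)^k$ is an approximate solution, shifted along $\mathbf 1$ so that $p$ sums to one. If the first part of (6) holds up to an additive $\varepsilon$, which can be checked directly, then the same proof applies with an extra $n\varepsilon$ in the regret.

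**Other games.** Exploration by optimisation also has guarantees for bandit, full information and globally observable games. These come from Proposition 7(a) and separate bounds on $\operatorname{opt}_*$, which we have not revisited. By Section 4, the algorithm that has those guarantees also satisfies (2).

**Constants.** The arXiv version of Lattimore and Szepesvári [2019c] states Lemma 3 with $m/2$ in place of $m-\frac12$. Its proof treats loss differences as lying in $[0,1]$ rather than $[-1,1]$, and the smaller constant can fail. For
$$
\mathcal L=\begin{pmatrix}1&0&1\\0&1&0\end{pmatrix},\qquad\Phi=\begin{pmatrix}1&1&2\\1&2&2\end{pmatrix}
$$
we have $m=2$, while (3) forces $f(2)-g(1)=3$. The conference version reports the regret bound $6mk^{3/2}\sqrt{n\log k}$. Both that bound and (1) follow from (2).
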